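# Gradient Flow Calibrates Stochastic Lifting: Population and Diffusion Limits for Infinitely Wide Label Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Lifting regresses next states on current states and independent random labels, then samples with fresh labels. Its population minimizer ignores the labels, and whether the method has a meaningful population limit was left open. We obtain such a limit when the labels pass through an infinitely wide ReLU network and a linear layer, both trained by gradient flow without weight decay on $N$ independent transitions.

For an arbitrary downstream backbone, and $N$ between consecutive powers of the label dimension $d$, fresh labels reproduce the first two moments of the memorized embeddings, provided these have mean square $o(N)$. For a plain network on the concatenated input, with $\ln N\ll d=N^{o(1)}$, sub-Gaussian states of full support and nondegenerate noise, training interpolates almost surely. Its rollouts converge in total variation to an explicit Markov chain with Gaussian steps and correctly scaled noise. If the time step then tends to zero, the generated paths converge to the diffusion with the infinitesimal mean and covariance of the data. State-dependent noise requires gating the linear layer by a partition of the state space. For the plain network, additive noise requires no gating.

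## 1 Overview

Berman, Blickhan and Peherstorfer (2026) introduced Stochastic Lifting to generate trajectories with one network evaluation per time step. Each observed transition $(x_i,x_i')$ receives a random label $\xi_i$, a map is fitted so that $F(x_i,\xi_i)\approx x_i'$, and new labels are drawn during the rollout.

The loss does not say how much the output should vary under a new label. The reported experiments nevertheless produce about the right amount of variation, over a wide range of label dimensions. The accompanying theory covers time marginals and assumes a smooth interpolant. Conditional laws, a population limit, and the behavior of the learned embedding on new labels are listed as open. The limit of small time steps is not analyzed, and Brownian increments are described as unfavorable. We address these questions by studying the interpolant that training selects.

**A conserved quantity sets the noise level.** A wide label network starts as a random function. Training changes its high-degree part at the training labels, where it stores the observed noise, and leaves that part almost untouched elsewhere. If a trainable linear layer follows, gradient flow obeys a conservation law. This law prevents the stored values from changing their overall size. Stored and untouched values therefore keep the same covariance, and the downstream network converts both into noise of the same scale.

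Two moments do not determine a transition law, but they do determine a diffusion limit. This gives a mechanism by which many small steps can succeed where one large step fails.

**Regime and scope.** All results concern the infinite-width training equations of Section 2.1 and independent training pairs. The limits are taken in the order width, training time, sample size, time step.

**Summary of contributions.**

**(1)** For any backbone, loss and training time, with $N$ between consecutive powers of $d$, we compare the moments of fresh and memorized embeddings (Theorem 3.2). For smooth gated backbones this gives an error bound at every state, in terms of quantities observable after training (Corollary 3.3).

**(2)** For a plain deep ReLU network with a linear output layer and $\ln N\ll d=N^{o(1)}$, we identify the population limit of the rollouts, under tail, support and nondegeneracy conditions (Theorem 3.5). Interpolation is proved rather than assumed. If the output layer is frozen, the same network collapses to the conditional mean.

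**(3)** For diffusion data and suitable partitions, the rollouts converge to the true path law as the time step vanishes (Theorem 3.6). This covers the plain network and a class of trained nonlinear backbones.

## 2 Setup and Problem Formulation

### 2.1 Setup

**Data.** We observe independent pairs $(x_i,x_i')\in\mathbb R^n\times\mathbb R^n$, $i\le N$, with $x_i\sim\mu$ and $x_i'\sim\rho(\cdot\,|\,x_i)$. The increment $y=x'-x$ is square integrable, and
$$m(x)=\mathbb E[y\,|\,x],\qquad \Sigma(x)=\operatorname{Cov}(y\,|\,x).$$
The labels $\xi_i\in\mathbb R^d$, $d\ge2$, are i.i.d. and independent of the pairs.

**Architecture.** Fix a finite Borel partition of $\mathbb R^n$ into cells of positive $\mu$-mass, and let $c(x)$ be the cell containing $x$. A single cell is allowed. A bias-free ReLU multilayer perceptron (MLP) with $H\ge1$ hidden layers receives an input $u\in\mathbb R^D$. It has one block of outputs $z_c(u)\in\mathbb R^k$ per cell. The transition map is
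$$F(x,\xi)=G_\theta(x,e),\qquad e=V_{c(x)}\,z_{c(x)}(u)\in\mathbb R^r .$$
We call $e$ the embedding and $G_\theta$ the backbone. The integers $n,k,r,H$ are fixed. We consider two cases.

- *Modulated backbone.* Here $u=\xi$ is uniform on the sphere of radius $\sqrt d$, and $G_\theta$ is arbitrary. For example, $G_\theta$ may be a UNet and $V$ its stacked FiLM projections.
- *Plain MLP.* Here $u=(1,x,\xi)$ with $\xi\sim\mathcal N(0,I_d)$, $G(x,e)=x+e$, and $k\ge r=n$.

**Training.** All layers of the MLP and the matrices $V_c$ follow gradient flow. We use the neural tangent parametrization and take its infinite-width equations (Jacot et al., 2018) as the definition of the model. Put
$$\varrho(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi},\qquad \kappa_0=\varrho^{\circ H},\qquad \kappa=\sum_{j=0}^H\varrho^{\circ j}\prod_{i=j}^{H-1}\varrho'\circ\varrho^{\circ i}.$$
The tangent kernel is $K(u,u')=D^{-1}|u||u'|\,\kappa(t)$, where $t$ is the cosine of the angle between $u$ and $u'$. The kernel $K_0$ is defined in the same way from $\kappa_0$.

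Initially, the outputs of the MLP are independent centered Gaussian processes with covariance $K_0$. The initial $V_c$ are drawn independently from a fixed density.

Fix a cell, drop its index, and keep only its samples. Let $K$ also denote their Gram matrix, let $\mathbf k(u)=(K(u_i,u))_i$, and let $Z$ have rows $z(u_i)^\top$. In training time $\tau$,
$$\dot z(u)=V^\top R^\top\mathbf k(u),\qquad \dot V=R^\top Z. \tag{1}$$
Row $i$ of $R$ is minus the gradient of the loss with respect to $e_i=Vz(u_i)$. The Gram matrices of $K$ and $K_0$ are almost surely positive definite (Appendix A.1).

### 2.2 Challenges of taking a population limit

**The loss has the wrong minimizer.** Since labels are independent of the data, the population squared loss is minimized by $x+m(x)$. A useful limit must therefore keep a gap between training and test error, of exactly the right size.

**Lipschitz bounds do not resolve high-dimensional labels.** The bound of Berman et al. contains a factor $N^{-2/\alpha}$, where $\alpha\ge d$ is an empirical Wasserstein exponent. This factor does not vanish once $d\gtrsim\ln N$, which is the range in which their estimate of the Lipschitz constant applies.

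### 2.3 Literature review

*Generative models from regression.* Generative latent optimization (Bojanowski et al., 2018) trains one code per example and fits a Gaussian to the codes afterwards. Theorem 3.2 shows that lifting matches the same two moments without a separate fit. Engression (Shen and Meinshausen, 2023) also feeds noise to a network, but uses a loss that compares distributions.

*Interpolators that reproduce noise.* Nakkiran and Bansal (2020) conjectured that interpolating classifiers reproduce the conditional law of their targets, and proved a version for nearest neighbors. Manoj and Srebro (2023) and Harel et al. (2024) obtained the corresponding error rates for shortest programs and for minimal or random threshold networks. Those results concern discrete targets and do not analyze gradient training.

*Wide networks.* The decomposition of a trained wide network into a kernel interpolant and a remainder of its initialization is due to Jacot et al. (2018) and Lee et al. (2019). There the scale of the remainder does not depend on the targets. That high-degree kernel components or noise coordinates act as a ridge penalty is known from Liang and Rakhlin (2020), Kobak et al. (2020) and Ghorbani et al. (2021).

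*Conservation laws.* Our invariant is the balancedness law for adjacent linear layers (Arora et al., 2018; Du et al., 2018), written in the kernel metric. Our proof of interpolation follows the strategy of Bah et al. (2022) for linear networks. The new step is to deduce from this invariant the law of the output under fresh labels.

## 3 Calibration by Gradient Flow

### 3.1 Two invariants of training

**Lemma 3.1.** *For every locally integrable $R(\cdot)$, the solution of (1) satisfies*
$$z_\tau(u)=z_0(u)+(Z_\tau-Z_0)^\top K^{-1}\mathbf k(u),\qquad Z_\tau^\top K^{-1}Z_\tau-V_\tau^\top V_\tau=Q, \tag{2}$$
*where $Q$ does not depend on $\tau$.*

*Proof.* We have $\dot Z=KRV$, hence $\dot z(u)=\dot Z^\top K^{-1}\mathbf k(u)$. Both $Z^\top K^{-1}Z$ and $V^\top V$ have derivative $Z^\top RV+V^\top R^\top Z$. ∎

The data, the loss, the backbone and its optimizer enter only through $R$. Any consequence of (2) therefore holds for all of them at once.

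### 3.2 Moment matching for arbitrary backbones

For a function $g$ of the label, write $\|g\|_N^2=N^{-1}\sum_i g(\xi_i)^2$. Write $\|g\|_p$ for its $L^p$ norm under a fresh label.

**Theorem 3.2.** *Consider the modulated backbone with one cell. Let $N\to\infty$ with*
$$d^{\,\ell+\eta}\le N\le d^{\,\ell+1-\eta} \tag{3}$$
*for a fixed integer $\ell\ge0$ and fixed $\eta>0$. There are a constant $C$, numbers $\varepsilon_N\to0$, and events of probability tending to one, determined by the labels and the initialization, on which the following holds.*

*For every $R(\cdot)$, every training time and every $w\in\mathbb R^r$, the function $g=w\cdot e$ satisfies*
$$\Big|\mathbb E_\xi g-\frac1N\sum_i g(\xi_i)\Big|\le\varepsilon_N\|g\|_N,\qquad 
\Big|\|g\|_2^2-\|g\|_N^2\Big|\le\Big(\varepsilon_N+\frac{C\|S\|}{N}\Big)\|g\|_N^2,$$
*where $S=N^{-1}\sum_ie_ie_i^\top$. Moreover, there is a function $\tilde e$, independent of $w$, with*
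$$\|w\cdot(e-\tilde e)\|_2\le\varepsilon_N\|g\|_N,\qquad \|w\cdot\tilde e\|_4\le C\|g\|_N .$$
*The same holds at $\tau=\infty$ if the flow converges.*

The proof is in Appendix A.2. The label dimension may be an arbitrarily small power of $N$. For comparison, the wave experiment of Berman et al. has $N\approx d^{8/3}$.

Call a backbone *$L$-smooth* if it is $L$-Lipschitz in $x$ and its first three derivatives in $e$ are bounded by $L$. For a cell $c$ with $N_c$ samples, put
$$\mathrm{err}_c=\frac1{N_c}\sum_{x_i\in c}|F(x_i,\xi_i)-x_i'|,\qquad \omega_c^3=\frac1{N_c}\sum_{x_i\in c}|e_i|^3 .$$

**Corollary 3.3.** *Consider the modulated backbone under (3), with any fixed partition. With probability tending to one, the following holds whenever the trained backbone is $L$-smooth. For every cell $c$, every $x\in c$, and every $\psi$ whose first three derivatives are bounded by one,*
$$\Big|\mathbb E_\xi\psi(F(x,\xi))-\frac1{N_c}\sum_{x_i\in c}\psi(x_i')\Big|\le C_L\big(\mathrm{err}_c+\operatorname{diam}c+\omega_c^3+\varepsilon_N\big).$$
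*Here $\varepsilon_N\to0$, and $C_L$ depends on neither the data law nor the partition.*

The cubic dependence on $\omega_c$ is what matters. Embeddings of the Brownian size $\sqrt h$ contribute an error of order $h^{3/2}$ per step, which vanishes when summed over $1/h$ steps.

### 3.3 Training reaches an interpolant

Call a family of backbones *regular* if $r=n\le k$ and:

- $\theta$ ranges over a compact analytic Riemannian manifold without boundary, and $G_\theta(x,e)$ is analytic in $(\theta,e)$;
- for some $L$, every $G_\theta$ is $L$-smooth, $\partial_eG_\theta$ is invertible everywhere, and $|G_\theta(x,e)-x|\ge|e|/L$.

The backbone $x+e$ is regular. So is $x+e+g_\theta(x,e)-g_\theta(x,0)$, where $g_\theta$ is a tanh network whose weights are confined to spheres small enough to make it $\frac12$-Lipschitz.

**Proposition 3.4.** *Train a regular backbone, together with (1), by gradient flow on the mean squared error. Draw $\theta_0$ independently from a density. For either choice of input $u$, the flow almost surely converges to a map with $F(x_i,\xi_i)=x_i'$ for all $i$.*

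The proof is in Appendix A.3. For the plain MLP, let $Y$ have rows $y_i^\top$. At convergence $ZV^\top=Y$, so within each cell (2) gives
$$F(x,\xi)=x+Y^\top K^{-1}\mathbf k(u)+V\zeta(u),\qquad \zeta(u)=z_0(u)-Z_0^\top K^{-1}\mathbf k(u), \tag{4}$$
$$VQV^\top+(VV^\top)^2=Y^\top K^{-1}Y. \tag{5}$$
Equation (5) is how the data set the amplitude of the generated noise.

### 3.4 The population limit of the plain MLP

Let $\Sigma_c=\mathbb E[\Sigma(x)\,|\,x\in c]$. A rollout draws $\hat x_0\sim\rho_0$ and sets $\hat x_{t+1}=F(\hat x_t,\xi_t)$ with fresh labels, for a fixed number $T$ of steps. Let $P^\star$ be the law of the $T$-step Markov chain with initial law $\rho_0$ and transition kernel
$$x\longmapsto\mathcal N\big(x+m(x),\,\Sigma_{c(x)}\big). \tag{6}$$

**Theorem 3.5.** *Train the plain MLP to convergence on the mean squared error. Assume:*

1. *$\mathbb Ee^{\beta|x|^2}<\infty$ for some $\beta>0$, and every $\Sigma_c$ is positive definite;*
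2. *$\rho_0$ and Lebesgue measure are absolutely continuous with respect to $\mu$;*
3. *$d/\ln N\to\infty$ and $\ln d/\ln N\to0$.*

*Then, for every fixed $J$, the joint law of $J$ rollouts of the same trained network converges in total variation to $(P^\star)^{\otimes J}$. This joint law includes the randomness of data and initialization. For every bounded measurable path functional $\Psi$,*
$$\mathbb E[\Psi(\hat x_0,\dots,\hat x_T)\,|\,F]\longrightarrow\int\Psi\,dP^\star\quad\text{in probability.}$$
*If instead $k=n$ and each $V_c$ is frozen at the identity, training still interpolates, but $F(x,\xi)-x-m(x)\to0$ in probability for fresh $x\sim\mu$ and $\xi$.*

The proof is in Appendix A.4. No smoothness of $m$ or $\rho$ is assumed. A deterministic initial state is allowed when $\mu$ has an atom there.

The layer $V$ adds no expressive power, since it can be merged into the preceding layer. Training it is nevertheless what turns an estimator of the mean into a sampler.

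### 3.5 The limit of small time steps

Let $h=1/T$. For each $h$, the data have state law $\mu_h$ and kernel $\rho_h$, with conditional moments $m_h,\Sigma_h$. The partition may depend on $h$. We assume:

**(D)** $m_h/h\to b$ and $\Sigma_h/h\to a$ locally uniformly, where $a,b$ are continuous and the martingale problem for $\mathcal A=b\cdot\nabla+\frac12a:\nabla^2$ is well posed.

Let $P$ be the law on $C([0,1];\mathbb R^n)$ of this diffusion, started from $\rho_0$. Let $\hat P_{N,h}$ be the law, given the trained network, of the linearly interpolated rollout.

**Theorem 3.6.** *Assume (D) and one of the following.*

*(a) The model is the modulated backbone under (3), and:*

- *$\int|x'-x|^3\rho_h(dx'|x)=o(h)$ locally uniformly;*
- *the cells meeting any given compact set have maximal diameter $o(h)$;*
- *with probability tending to one as $N\to\infty$, the trained map interpolates, its backbone is $L$-smooth, and $|e_i|\le L|y_i|$ for all $i$, with $L$ independent of $h$ and $N$.*

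*The last condition holds automatically for a fixed regular family trained as in Proposition 3.4.*

*(b) The model is the plain MLP, the hypotheses of Theorem 3.5 hold for each $h$, and $\Sigma_{c(x)}/h\to a(x)$ locally uniformly.*

*Then, in the bounded Lipschitz metric, for every $\epsilon>0$,*
$$\lim_{h\to0}\ \limsup_{N\to\infty}\ \mathbb P\big(d_{\rm BL}(\hat P_{N,h},P)>\epsilon\big)=0 .$$

The proof is in Appendix A.5. For an SDE with Lipschitz coefficients, (D) and the third-moment condition hold, and $P$ is the true path law.

The last condition in (b) follows from (D) whenever the cell diameters tend to zero locally. It also holds with a single cell for $dX=b(X)\,ds+\sigma\,dW$, if $\mu_h$ is the average of the marginals at times $0,h,\dots,1-h$ and $\sup_{s\le1}\mathbb E|b(X_s)|^2<\infty$. In that case the increment is $\sigma\Delta W+O_{L^2}(h)$, so $\Sigma_c=h\sigma\sigma^\top+O(h^{3/2})$.

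Part (b) also identifies a failure. A process with jumps can satisfy (D), with the jump variance included in $a$. The plain MLP then generates the diffusion $P$ in its place.

## 4 Demonstration on an SDE Example

Consider the Duffing oscillator used by Berman et al.,
$$dX_1=X_2\,ds,\qquad dX_2=(-0.4X_2+X_1-0.2X_1^3)\,ds+dW,$$
here with a compactly supported initial law. Let $\mu_h$ be the average of the marginals as above, with $h\le\frac12$.

**Small steps recover the path law.** The energy $\mathcal H=x_2^2/2-x_1^2/2+x_1^4/20$ satisfies $\mathcal Ae^{\mathcal H/2}\le\frac14e^{\mathcal H/2}$. This gives non-explosion, sub-Gaussian marginals and locally uniform moment bounds, hence (D). By Girsanov's theorem, each transition law is equivalent to the nondegenerate Gaussian law of a Brownian motion and its integral. The hypotheses of Theorem 3.6(b) therefore hold with one cell. An ungated ReLU network thus recovers the non-Gaussian path law in the limit, although Brownian increments dominate every step.

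**Shuffling and large steps give Gaussians.** If $x'$ is made independent of $x$, the kernel (6) becomes the single Gaussian $\mathcal N(\mathbb Ex',\operatorname{Cov}x')$. If one long step is used, (6) is still Gaussian and cannot represent a choice between the two wells. This agrees qualitatively with the failures that Berman et al. report for shuffled pairs and for direct maps to the final state.

## 5 Conclusions and Limitations

*Conclusions.* In the model studied here, Stochastic Lifting has a nontrivial population limit when the label dimension grows with the sample size. Gradient flow fixes the first two moments of the generated noise. Smoothness and small steps make those two moments sufficient for the path law.

*Limitations.* (a) The label network is infinitely wide and is trained without weight decay or adaptive steps. (b) We give no rates in $N$ and no bound on the training time. (c) State-dependent covariances are learned through a partition, whose size can grow exponentially with the state dimension. (d) Dependent pairs from one trajectory are not covered. (e) The results do not say when a nonlinear backbone reproduces a non-Gaussian law at a fixed step size.

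## A Proofs

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. "With high probability" means with probability tending to one.

### A.1 Properties of the kernels

Write $\kappa=\sum_j\gamma_jt^j$ and $\kappa_0=\sum_j\gamma_j^0t^j$. Since $\varrho'=\frac12+\frac1\pi\arcsin$, the coefficients of $\varrho$ are positive in degree one and in even degrees, and zero otherwise. Hence $0\le\gamma_j^0\le\gamma_j$. Also $\gamma_j>0$, unless $H=1$ and $j\ge3$ is odd.

As $t\uparrow1$, we have $1-\varrho'(t)\sim\frac{\sqrt2}{\pi}\sqrt{1-t}$ and $1-\varrho^{\circ i}(t)\sim1-t$. So $\kappa(1)-\kappa(t)$ and $\kappa_0'(1)-\kappa_0'(t)$ are asymptotic to positive multiples of $\sqrt{1-t}$; compare Bietti and Bach (2021).

We use the Tauberian theorem for power series (Feller, 1971, XIII.5): if $q_\ell\ge0$ is monotone and $\sum q_\ell t^\ell\sim c(1-t)^{-1/2}$, then $q_\ell\sim c(\pi\ell)^{-1/2}$. Apply it to the two differences above divided by $1-t$. It shows that $\sum_{j>\ell}\gamma_j$ and $\sum_{j>\ell}j\gamma_j^0$ are asymptotic to positive multiples of $\ell^{-1/2}$. Summation by parts in the second sum gives constants $c_1,c_2>0$ with
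$$\sum_{j>\ell}\gamma_j\sim c_1\ell^{-1/2},\qquad \sum_{j>\ell}\gamma_j^0\sim c_2\ell^{-3/2}. \tag{7}$$

Let $t_{ii'}$ be the cosines between the inputs. Each matrix $(t_{ii'}^{\,j})$ is positive semidefinite. If no two labels are parallel, these matrices tend to $I$ as $j\to\infty$. By (7), both Gram matrices are then positive definite.

### A.2 Proof of Theorem 3.2 and Corollary 3.3

In this proof, $o(1)$ denotes a quantity bounded by a random variable that tends to zero in probability and depends only on the labels and the initialization. Vectors in $\mathbb R^N$ also carry the normalized norm $\|\cdot\|_N$.

**Step 1: the Gram matrix.** Expand $\kappa=\sum\beta_jP_j$ and $\kappa_0=\sum\beta_j^0P_j$ in the Gegenbauer polynomials of the sphere, with $P_j(1)=1$. Each $t^j$ is a convex combination of $P_j,P_{j-2},\dots$, and the weight of $P_j$ tends to one as $d\to\infty$. Therefore $0\le\beta_j^0\le\beta_j$, $\beta_j\to\gamma_j$ and $\beta_j^0\to\gamma_j^0$. In the exceptional case $\gamma_j=0$, parity gives $\beta_j=0$. The tails
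$$\lambda=\sum_{j>\ell}\beta_j,\qquad\lambda_0=\sum_{j>\ell}\beta_j^0$$
have positive limits.

Let $D_j$ be the dimension of the spherical harmonics of degree $j$, and let $W_j=(P_j(t_{ii'}))$. Let $\mathcal P$ be the span of the harmonics of degrees $j\le\ell$ with $\gamma_j>0$. It contains the constants. We need two facts.

- For fixed $j>\ell$ and $N\le d^{\,j-\eta}$, we have $\|W_j-I\|\to0$ in probability (Ghorbani et al., 2021, Proposition 3). For $j\ge2\ell+2$, also $\mathbb E\|W_j-I\|_F^2\le N^2/D_j\to0$ uniformly in $j$. So the parts of degree above $\ell$ satisfy $K^{>}=\lambda I+o(1)$ and $K_0^{>}=\lambda_0I+o(1)$ in operator norm.
- If $\Phi$ evaluates an orthonormal basis of $\mathcal P$ at the labels, then $\|\Phi^\top\Phi/N-I\|=o(1)$. This follows from the matrix Bernstein inequality, since each row has squared norm $\dim\mathcal P=O(d^\ell)$.

Let $\Pi$ project onto the range of $\Phi$, and put $\Pi^\perp=I-\Pi$. The matrix $K-K^{>}$ has the same range as $\Pi$, and its nonzero eigenvalues are at least a constant times $N/d^\ell\to\infty$. Hence
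$$\lambda K^{-1}=\Pi^\perp+o(1). \tag{8}$$

**Step 2: interpolation is polynomial regression.** For $f\in\mathbb R^N$, let $\mathcal Jf\in\mathcal P$ be the function with training values $\Pi f$. Put $\alpha=K^{-1}f$.

The low-degree part of $\alpha^\top\mathbf k(\cdot)$ lies in $\mathcal P$. By (8), its training values are $f-K^{>}\alpha=\Pi f+o(1)f$. The high-degree part has squared $L^2$ norm
$$\sum_{j>\ell}\frac{\beta_j^2}{D_j}\,\alpha^\top W_j\alpha\le\frac{\kappa(1)}{D_{\ell+1}}\,\alpha^\top K^{>}\alpha\le\frac{CN}{d^{\,\ell+1}}\|f\|_N^2$$
with high probability. Uniformly in $f$, therefore,
$$\|f^\top K^{-1}\mathbf k-\mathcal Jf\|_2=o(1)\|f\|_N. \tag{9}$$

**Step 3: the initialization.** Let $z^{>}$ be the part of $z_0$ of degree above $\ell$. The coordinates of $z_0-z^{>}$ lie in $\mathcal P$.

At two independent labels, the covariance of a coordinate of $z^{>}$ has mean square $\sum_{j>\ell}(\beta_j^0)^2/D_j\to0$. By Chebyshev's inequality, the moments of $z^{>}(\xi)$ over a fresh label therefore approach those of $\mathcal N(0,\lambda_0I_k)$ in probability.

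On the training labels, each coordinate of $z^{>}$ is Gaussian with covariance $\lambda_0I+o(1)$, and $\operatorname{rank}\Pi=o(N)$. So for $v\in\mathbb R^k$, the function $g^{>}=v\cdot z^{>}$ satisfies
$$\|g^{>}\|_2^2=(\lambda_0+o(1))|v|^2,\qquad\|g^{>}\|_N^2=(\lambda_0+o(1))|v|^2,\qquad\|\Pi g^{>}\|_N=o(1)|v|. \tag{10}$$
Also $\|g^{>}\|_4\le C|v|$ for all $v$ with high probability, and $\sup_{|v|=1}\|v\cdot z_0\|_N$ is bounded in probability.

**Step 4: using the invariants.** Let $g=v\cdot z_\tau$. Evaluate the conservation law in (2) at $v$ and multiply by $\lambda/N$. By (8) and (10),
$$\|\Pi^\perp g\|_N^2=\lambda_0|v|^2+\frac\lambda N|V_\tau v|^2+o(1)\big(|v|^2+\|g\|_N^2\big). \tag{11}$$
In particular, with high probability, $|v|\le C\|g\|_N$ for all $v$ and $\tau$.

The first identity in (2), together with (9) and (10), now gives
$$\|g-\tilde g\|_2=o(1)\|g\|_N,\qquad\tilde g:=g^{>}+\mathcal Jg .$$
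The two summands of $\tilde g$ are orthogonal, so
$$\|g\|_2^2=\lambda_0|v|^2+\|\Pi g\|_N^2+o(1)\|g\|_N^2 .$$
Comparing with (11),
$$\|g\|_N^2-\|g\|_2^2=\frac\lambda N|V_\tau v|^2+o(1)\|g\|_N^2. \tag{12}$$

For the mean, $\mathbb E_\xi g^{>}=0$ and $1\in\mathcal P$. Up to $o(1)\|g\|_N$, the mean of $g$ therefore equals the empirical mean of $\Pi g$, which is the empirical mean of $g$.

For the fourth moment, a harmonic $p$ of degree $j$ satisfies $\|p\|_4\le3^{j/2}\|p\|_2$ (Beckner, 1992). Hence $\|\tilde g\|_4\le C\|g\|_N$.

Finally take $v=V_\tau^\top w$, so that $g=w\cdot e$. The function $\tilde g$ is linear in $w$, which defines $\tilde e$. The bound $|v|\le C\|g\|_N$ gives $\|V_\tau\|^2\le C\|S\|$, and hence $|V_\tau v|^2\le C\|S\|\,\|g\|_N^2$. Inserting this in (12) proves the theorem. Only (2) was used, and (2) passes to limits. ∎

**Proof of Corollary 3.3.** Condition on the states and apply the theorem in each cell. This is possible because $N_c/N\to\mu(c)>0$. We may take $\varepsilon_N\ge1/N_c$.

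Fix $x\in c$ and put $\phi(e)=\psi(G_\theta(x,e))$. Its first three derivatives are bounded in terms of $L$. The cell averages of $\psi(x_i')$ and $\phi(e_i)$ differ by at most $\mathrm{err}_c+L\operatorname{diam}c$.

Since $\operatorname{tr}S\le\omega_c^2$, summing the bounds of the theorem over coordinates gives
$$\mathbb E|e-\tilde e|^2\le\varepsilon_N^2\omega_c^2,\qquad \mathbb E|\tilde e|^3\le C\omega_c^3 .$$
If $\omega_c>1$, both $\mathbb E\phi(e)$ and the average of $\phi(e_i)$ are within $C_L\omega_c\le C_L\omega_c^3$ of $\phi(0)$.

If $\omega_c\le1$, replace $e$ by $\tilde e$ at a cost $C_L\varepsilon_N$, and expand $\phi$ to second order at $0$. The first two moments of $\tilde e$ agree with the empirical ones up to $C\varepsilon_N$. Both Taylor remainders are at most $C_L\omega_c^3$. ∎

### A.3 Proof of Proposition 3.4

In the variables $\theta$ and $(K^{-1/2}Z,V)$, one pair per cell, training is the gradient flow of an analytic function.

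The loss decreases and $|e_i|\le L|F(x_i,\xi_i)-x_i|$, so $E=ZV^\top$ stays bounded. By (2),
$$(VV^\top)^2+VQV^\top=E^\top K^{-1}E .$$
Hence $V$ stays bounded, and by (2) so does $Z$. By Łojasiewicz's theorem, a bounded trajectory of an analytic gradient flow converges to a critical point.

Consider a critical point with positive loss. Since $\partial_eG_\theta$ is invertible, $R\ne0$ in some cell, while $RV=0$ there. Thus $\operatorname{rank}V<n\le k$, and there is a unit vector $v$ with $Vv=0$. Choose $p,q$ with $p^\top Rq=1$. Along the curve $(Z+spv^\top,\,V+s\delta qv^\top)$,
$$E(s)=E+s\delta\,Zvq^\top+s^2\delta\,pq^\top .$$
The second derivative of the loss at $s=0$ is $-2\delta+O(\delta^2)$, which is negative for small $\delta>0$. So the point is a strict saddle.

For a smooth Riemannian gradient flow defined for all positive times, the initial points that converge to strict saddles form a null set (Bah et al., 2022, Section 6). Our initialization has a density, so the limit has zero loss almost surely. ∎

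### A.4 Proof of Theorem 3.5

We first treat one cell and write $\bar\Sigma=\mathbb E\Sigma(x)$.

Define the real number $\ell\in(0,d/e)$ by $\ell\ln(d/\ell)=\ln N$, and put $\Lambda=\ln(d/\ell)$. Assumption 3 gives $\Lambda\to\infty$, $\ell\to\infty$ and $\ell\le\ln N$. Set
$$\ell_\pm=(1\pm\Lambda^{-1/2})\ell,\qquad\lambda=\sum_{j>\ell_+}\gamma_j,\qquad\lambda_0=\sum_{j>\ell_+}\gamma_j^0 .$$
By (7), $\lambda\asymp\ell^{-1/2}$ and $\lambda_0\asymp\ell^{-3/2}$.

Let $s_i=|u_i|/\sqrt D$. Since $d\gg\ln N$ and $x$ is sub-Gaussian, $\max_i|s_i-1|=o_P(1)$. Define
$$\Gamma=\lambda\,(\kappa(t_{ii'}))^{-1},\qquad\Gamma_0=\lambda_0\,(\kappa_0(t_{ii'}))^{-1}.$$

**Lemma A.1.** *With high probability, $\|\Gamma\|$ and $\|\Gamma_0\|$ are bounded by a constant. Moreover $\|X-I\|_*=o_P(N)$ for each of*
$$X=\Gamma,\quad\Gamma_0,\quad\Gamma^{1/2}\Gamma_0^{-1}\Gamma^{1/2},\quad\Gamma\Gamma_0^{-1}\Gamma .$$
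*The same holds if a fixed number of independent samples is added.*

*Proof.* For $i\ne i'$ and $2\le p\le d$,
$$\|u_i\cdot u_{i'}/D\|_{L^p}\le C\sqrt{p/d}. \tag{13}$$
Indeed, $\xi_i\cdot\xi_{i'}$ is distributed as $|\xi_i|$ times an independent standard Gaussian, and $\|x_i\cdot x_{i'}\|_{L^p}\le Cp$. With high probability, $|t_{ii'}|\le2|u_i\cdot u_{i'}|/D$ for all pairs.

Take $p=3\ln N$. Markov's inequality and a union bound give, with high probability,
$$\max_{i\ne i'}|t_{ii'}|\le C\sqrt{\ln N/d}=C\sqrt{\Lambda e^{-\Lambda}}\le e^{-0.4\Lambda}.$$
For $j>3\ell$, the off-diagonal entries of $(t_{ii'}^{\,j})$ are then at most $N^{-1.2}$, so this matrix dominates $I/2$. Together with (7), this bounds $\|\Gamma\|$ and $\|\Gamma_0\|$.

Now split the Taylor series at $\ell_-$ and $\ell_+$:
$$\Gamma^{-1}=A+B+(I+E).$$
Here $A,B\succeq0$ collect the degrees $j\le\ell_-$ and $\ell_-<j\le\ell_+$, and $E$ has zero diagonal. We bound the three parts.

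- Counting monomials gives $\operatorname{rank}A\le(Cd/\ell)^{\ell_-}\le Ne^{-\ell}$ for large $N$. Since $A\preceq\Gamma^{-1}$, it follows that $\operatorname{tr}(\Gamma A)\le Ne^{-\ell}$.
- By (7) and $\ell_+/\ell_-\to1$, we have $\operatorname{tr}B=o(N)$.
- We have $|E_{ii'}|\le|t_{ii'}|^{\ell_+}$. By (13), $\mathbb E|2u_i\cdot u_{i'}/D|^{2\ell_+}\le(C\ell/d)^{\ell_+}\le e^{-\ell}/N$. Hence $\|E\|_*\le\sqrt N\|E\|_F=o_P(N)$.

Since $I-\Gamma=\Gamma^{1/2}(A+B+E)\Gamma^{1/2}$, the claim for $\Gamma$ follows. The same argument applies to the splitting $\Gamma_0^{-1}=A_0+B_0+I+E_0$.

Next, $\gamma_j^0\le\gamma_j$ implies $A_0\preceq(\lambda/\lambda_0)A$. Hence $\operatorname{tr}(\Gamma A_0)\le C\ell Ne^{-\ell}=o(N)$. It follows that
$$\Gamma^{1/2}\Gamma_0^{-1}\Gamma^{1/2}-\Gamma=\Gamma^{1/2}(A_0+B_0+E_0)\Gamma^{1/2}$$
has nuclear norm $o_P(N)$. This proves the third claim. Multiplying on both sides by the bounded matrix $\Gamma^{1/2}$ gives the fourth. Adding finitely many samples changes none of these estimates. ∎

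**Step 1: $\Gamma$ extracts the noise.** Let $\tilde Y$ have rows $y_i/s_i$, and let $\mathcal E$ have rows $\epsilon_i=y_i-m(x_i)$. We claim
$$\|\Gamma\tilde Y-\mathcal E\|_F^2=o_P(N). \tag{14}$$
We may replace $\tilde Y$ by $Y$, because $\max_i|s_i-1|=o_P(1)$.

Given the inputs, the $\epsilon_i$ are independent and centered. So $\|(\Gamma-I)\mathcal E\|_F^2$ has conditional mean
$$\sum_i((\Gamma-I)^2)_{ii}\operatorname{tr}\Sigma(x_i).$$
The first factors are bounded with high probability and have average $o_P(1)$. Since $\operatorname{tr}\Sigma$ is integrable, truncation shows that the sum is $o_P(N)$.

It remains to show that $\Gamma$ maps $(m(x_i))_i$ to a matrix of squared norm $o_P(N)$. Polynomials are dense in $L^2(\mu)$, because $\mu$ has an exponential moment. Since $\Gamma$ is bounded, it suffices to treat a scalar polynomial $q$.

Choose $j\ge\deg q$ with $\gamma_j>0$. Using the constant coordinate of $u$, write $q(x)=\langle U,u^{\otimes j}\rangle$ with $|U|$ independent of $d$. The vector $\tilde q=(q(x_i)s_i^{-j})_i$ then satisfies
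$$\tilde q\tilde q^\top\preceq D^j|U|^2\,(t_{ii'}^{\,j})\preceq\frac{\lambda D^j|U|^2}{\gamma_j}\,\Gamma^{-1}.$$
Hence $\tilde q^\top\Gamma\tilde q\le C_qD^j=o(N)$, using $d=N^{o(1)}$. Therefore $|\Gamma\tilde q|^2=o_P(N)$. Removing the factors $s_i^{-j}$ proves (14).

**Step 2: the learned amplitude.** By (14) and the law of large numbers,
$$\frac\lambda NY^\top K^{-1}Y=\frac1N\tilde Y^\top\Gamma\tilde Y=\bar\Sigma+o_P(1).$$
Given the inputs, $Z_0^\top K^{-1}Z_0$ has the law of $(\lambda_0/\lambda)\,\Omega^\top M\Omega$. Here $\Omega$ is an $N\times k$ standard Gaussian matrix and $M=\Gamma^{1/2}\Gamma_0^{-1}\Gamma^{1/2}$. Each entry of $\Omega^\top(M-I)\Omega$ has conditional mean absolute value at most $\|M-I\|_*$. Since $N\lambda_0/\lambda\to\infty$, the term $V_0^\top V_0$ in $Q$ is negligible, and
$$\frac\lambda NQ=\lambda_0(I+o_P(1)).$$
Equation (5) becomes
$$\lambda_0V(I+o_P(1))V^\top+\frac\lambda N(VV^\top)^2=\bar\Sigma+o_P(1).$$
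This first gives $\lambda_0\|V\|^2=O_P(1)$. The quartic term is then $O_P(\lambda/(N\lambda_0^2))=o_P(1)$, so
$$\lambda_0VV^\top=\bar\Sigma+o_P(1). \tag{15}$$

**Step 3: fresh inputs.** If $a_0,\dots,a_N\ge0$ are exchangeable and their average is $o_P(1)$, then $a_0=o_P(1)$. Indeed, by concavity, $\mathbb E\min(a_0,1)$ is at most the expectation of $\min(\text{average},1)$.

Add an independent sample with index $0$, including a target $y_0$. Mark the enlarged matrices by $+$. For any vector $f$ indexed by $0,\dots,N$, block inversion gives the leave-one-out formula
$$f_0-f_{1:N}^\top K^{-1}\mathbf k(u_0)=s_0\,\frac{(\Gamma^+\tilde f)_0}{\Gamma^+_{00}},\qquad\tilde f_i=f_i/s_i. \tag{16}$$
We have $\sum_i|X_{ii}-1|\le\|X-I\|_*$. By exchangeability, the $00$ entry of each enlarged matrix in Lemma A.1 therefore tends to one in probability. Likewise, (14) gives $(\Gamma^+\tilde Y^+)_0=\epsilon_0+o_P(1)$. Applying (16) to the targets yields
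$$Y^\top K^{-1}\mathbf k(u_0)=m(x_0)+o_P(1). \tag{17}$$
Applying (16) to the initial function shows that, given the inputs, each coordinate of $\zeta(u_0)$ is centered Gaussian with variance
$$s_0^2\lambda_0\,\frac{(\Gamma^+(\Gamma_0^+)^{-1}\Gamma^+)_{00}}{(\Gamma^+_{00})^2}=\lambda_0(1+o_P(1)). \tag{18}$$

The process $\zeta$ need not be independent of $V$, so we split it as $\zeta=z^\perp+\Delta$. Here
$$z^\perp=z_0-\mathbb E[z_0\,|\,Z_0,u_1,\dots,u_N],$$
and $\Delta$ is linear in $Z_0$. Let $\mathcal F$ be generated by the labeled data, $Z_0$ and $V_0$. The trained $V$ is $\mathcal F$-measurable. Given $\mathcal F$, the coordinates of $z^\perp$ are independent centered Gaussian processes with a common covariance.

Take a fixed number of independent fresh inputs, and let $\mathsf C$ be this covariance at those inputs. Up to the factors $s_i$, the matrix $\lambda_0\mathsf C^{-1}$ is the corresponding diagonal block of the enlarged $\Gamma_0$. Lemma A.1 gives $\|\Gamma_0-I\|_F^2=o_P(N)$. Exchangeability of the squared row norms then yields
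$$\mathsf C=\lambda_0(I+o_P(1)). \tag{19}$$
Given the inputs, $z^\perp$ and $\Delta$ are independent. By (18) and (19), the coordinates of $\Delta(u_0)$ have conditional variance $o_P(\lambda_0)$. With (15), this gives $V\Delta(u_0)=o_P(1)$.

Combining (4), (15), (17) and (19) proves the following statement.

(★) Given $\mathcal F$ and a fixed number of fresh inputs with i.i.d. states from $\mu$, the generated increments are jointly Gaussian. Their means differ from $m(x)$ by $o_P(1)$. Their covariance differs by $o_P(1)$ from the block diagonal matrix with blocks $\Sigma_{c(x)}$.

For several cells, condition on the cell of every training and fresh state. The output blocks are then independent one-cell problems with $N_c/N\to\mu(c)$, so (★) holds in general.

**Step 4: rollouts.** Condition on $\mathcal F$, the $JT$ fresh labels and the $J$ initial states. Generate the rollouts one step at a time. Each input is a function of earlier outputs, so the Gaussian conditioning formulas apply successively.

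The product of the resulting conditional densities, at a specified collection $\mathbf x$ of paths, is the joint Gaussian density in (★). It is formed at the inputs prescribed by $\mathbf x$ and evaluated at the increments of $\mathbf x$. Call it $p_N(\mathbf x)$. It exists whenever all $V_cV_c^\top$ are invertible, which holds with high probability. Let $p(\mathbf x)>0$ be the corresponding density for independent chains with kernel (6).

By (★), $p_N(\mathbf x)/p(\mathbf x)\to1$ in probability when all states in $\mathbf x$ are drawn independently from $\mu$. By assumption 2, $(P^\star)^{\otimes J}$ is absolutely continuous with respect to this product measure. The convergence therefore also holds for independent $\mathbf x\sim(P^\star)^{\otimes J}$. Under that law, the total variation distance is at most
$$\mathbb E\big(1-p_N(\mathbf x)/p(\mathbf x)\big)_++o(1)\longrightarrow0 .$$
The cases $J=1,2$ show that the first two moments of $\mathbb E[\Psi\,|\,F]$ converge to those of the constant $\int\Psi\,dP^\star$. This gives convergence in probability.

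**Step 5: frozen output layer.** If $V=I$ is frozen, $\dot Z$ is a positive multiple of $K(Y-Z)$. So $Z\to Y$, and (4) holds with $V=I$. Equations (17) and (18), together with $\lambda_0\to0$, give the collapse. ∎

### A.5 Proof of Theorem 3.6

We use the following result (Stroock and Varadhan, 1979, Lemma 11.2.1 and Theorem 11.2.3). Let $\mathcal A$ be as in (D), and let Markov kernels $\pi_h$ satisfy
$$h^{-1}(\pi_h\psi-\psi)\to\mathcal A\psi\quad\text{locally uniformly, for every }\psi\in C_c^\infty. \tag{20}$$
Then the linearly interpolated chains converge weakly to the diffusion from every starting point. By dominated convergence, they also converge when started from $\rho_0$.

**Case (a).** Fix $h$, and let $\hat\rho$ be the transition kernel of the trained map. In each cell, the empirical law of the $x_i'$ converges in $d_{\rm BL}$. The law of large numbers controls $\omega_c^3\le L^3N_c^{-1}\sum_{x_i\in c}|y_i|^3$. Corollary 3.3 therefore shows that, with high probability,
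$$\big|\hat\rho\psi(x)-\mathbb E[\psi(x')\,|\,c]\big|\le C\|\psi\|_{C^3}\big(\operatorname{diam}c+\mathbb E[|y|^3\,|\,c]+h^2\big) \tag{21}$$
for all cells $c$, all $x\in c$ and all $\psi\in C_c^\infty$. The conditioning is on the current state lying in $c$, and $C$ does not depend on $h$.

By (D), the third-moment condition and Taylor's formula, $\rho_h\psi=\psi+h\mathcal A\psi+o(h)$ locally uniformly. Averaging over a cell of diameter $o(h)$ gives
$$\mathbb E[\psi(x')\,|\,c(x)]=\psi(x)+h\mathcal A\psi(x)+o(h).$$
The right side of (21) is also $o(h)$ locally uniformly. So every deterministic family of kernels satisfying (21) satisfies (20).

If the conclusion failed, we could choose $h_j\to0$ and realizations of the trained network that satisfy (21) while their path laws stay at distance greater than $\epsilon$ from $P$. This contradicts the cited theorem.

**Case (b).** Fix $h$. Apply Theorem 3.5 to a countable convergence-determining class of functionals. It shows that $\hat P_{N,h}$ converges in $d_{\rm BL}$, in probability, to the law of the interpolated chain (6).

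Locally uniformly, the increments of this chain have mean $hb+o(h)$, covariance $ha+o(h)$ and third absolute moment $O(h^{3/2})$. Taylor's formula gives (20), and the conclusion follows. ∎
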